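# The Integrality Gap of Half-Integer ATSP Vertices Approaches 2 at a Polylogarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work bounds the integrality gap of the half-integer vertices of the subtour elimination polytope of the Asymmetric Traveling Salesman Problem (ATSP), for every number $n$ of nodes. Sosso, Bernardelli, and Gualandi computed this gap for $n\le 12$. For general $n$, it was known to be at most 2 and to tend to 2. We prove that it is at most $2-\Omega(1/(\log^6 n\,\log\log n))$. Since the known recursive instances reach $2-O(\log\log n/\log n)$, the gap equals $2-(\log n)^{-\Theta(1)}$. In particular, the smallest half-integer vertex with gap at least $2-\varepsilon$ has $\exp(\varepsilon^{-\Theta(1)})$ nodes. The proof combines repeated halving of circulations, random spanning trees, and a recursion over tight sets.

# 1 Introduction

In the metric Asymmetric Traveling Salesman Problem (ATSP), we are given nonnegative costs on the arcs of a complete digraph, satisfying the triangle inequality, and we look for a cheapest Hamiltonian cycle. Its standard linear relaxation is the Asymmetric Subtour Elimination Problem (ASEP). The largest ratio between the two optimal values is the integrality gap.

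The value of this gap is unknown. Charikar, Goemans, and Karloff [3] and Boyd and Elliott-Magwood [2, 6] constructed families whose gap tends to 2; see also [13, §5]. Svensson, Tarnawski, and Végh [17] proved the first constant upper bound. It has since been lowered to 22 [18], to less than 14.7 [21], and to about 12.26 [11].

A second line of work asks how the gap depends on the number $n$ of nodes. Particular attention has gone to *half-integer* vertices, whose components lie in $\{0,1/2,1\}$. Their largest gap was computed for $n\le 9$ in [2, 6]. Sosso, Bernardelli, and Gualandi [16] enumerated pairs of cycle covers and obtained the values $7/5$, $10/7$, and $56/39$ for $n=10,11,12$. Vercesi et al. [20] improved the lower bounds on the ATSP gap for $16\le n\le 22$.

Beyond the reach of enumeration, the only upper bound for half-integer vertices that we know of is 2. It is immediate, because twice such a vertex is a connected Eulerian multigraph. This leaves open whether the very large instances of [2, 3] are necessary. For the path version of ATSP they are not: half-integer instances with ratio $2-O(1/n)$ exist [9].

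*Our contributions.* Let $\mathrm{Gap}^{\mathrm h}_n$ be the largest gap of a half-integer vertex on $n$ nodes. Theorem 1 states that

$$2-O\!\left(\frac{\log\log n}{\log n}\right)\ \le\ \mathrm{Gap}^{\mathrm h}_n\ \le\ 2-\Omega\!\left(\frac1{\log^6 n\,\log\log n}\right).$$

The upper bound is the new result. It holds for all half-integer feasible points, and it rules out any half-integer family whose gap converges to 2 at a polynomial rate. The lower bound comes from the recursive construction of [2, 3, 6], and we only supply a short verification. Our bounds do not give further exact values.

The proof builds on several known ideas. The halving step extends the splitting of a half-integer point into two cycle covers [16, Theorem 2], and it is iterated in the spirit of Frieze, Galbiati, and Maffioli [8]. Random spanning trees were brought to ATSP by Asadpour et al. [1], and we count cuts as Goyal, Rademacher, and Vempala do [10]. Recursion over tight sets is central to [17]. Here that recursion has logarithmic depth, so a constant-factor loss per level would be too much. We therefore introduce a quantity, the *spread* of a tight set, that changes only additively between levels.

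*Outline.* Section 2 states the main theorem and restates it in terms of savings on an Euler tour. Section 3 treats digraphs in which all nontrivial tight sets separate two given nodes. Section 4 reduces the general case to that one. Section 5 verifies the lower bound, and Section 6 lists open questions. Three elementary lemmas are proved in Appendix A.

# 2 Gap problem and savings

## 2.1 The gap problem

Throughout, $n\ge4$ and logarithms are in base 2. The ASEP polytope $\mathfrak P^n$ consists of the vectors $x\ge0$ on the arcs of the complete digraph on $n$ nodes such that

$$x(\delta^+(v))=x(\delta^-(v))=1\quad(v\in V),\qquad x(\delta^+(S))\ge1\quad(\emptyset\ne S\subsetneq V).$$

Let $\mathfrak P^n_2$ be the set of its half-integer points. As in [16], $\mathrm{Gap}^{\mathrm h}_n$ is the largest ratio $\mathrm{ATSP}(c)/\mathrm{ASEP}(c)$ over metric costs $c\ge0$ whose ASEP optimum is positive and is attained at a half-integer vertex.

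**Theorem 1** (Gap of half-integer vertices)**.** *There are constants $\gamma,\gamma'>0$ such that, for every $n\ge4$, every $x\in\mathfrak P_2^n$, and every metric cost $c\ge0$,*

$$\mathrm{ATSP}(c)\le\Big(2-\frac{\gamma}{\log^6n\,\log\log n}\Big)\,c\cdot x .$$

*Moreover,*

$$2-\frac{\gamma'\log\log n}{\log n}\le \mathrm{Gap}^{\mathrm h}_n\le 2-\frac{\gamma}{\log^6n\,\log\log n}.$$

## 2.2 Notation and tools

Digraphs may have parallel arcs. Paths, cycles, trees, cuts, and connectivity ignore arc directions unless we say otherwise. We write $d(S)$ for the number of arcs with exactly one end in $S$.

Circulations may take negative values, and $c(w)=\sum_e c_ew_e$. A path or cycle with a direction of traversal is identified with its $\{0,\pm1\}$-vector. A potential $\pi$ gives the *reduced cost* $c^\pi_{uv}=c_{uv}+\pi(u)-\pi(v)$, which agrees with $c$ on circulations. For bounds $l\le0\le u$, linear programming duality gives

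$$\min\{c(w): w\text{ a circulation},\ l\le w\le u\}=\max_\pi\sum_e\min\{l_ec^\pi_e,\,u_ec^\pi_e\}.\tag{1}$$

With integer bounds, there is an integer optimal circulation. This remains true if integer bounds on the outflow of each node are added.

We use the following five results.

**(F1)** (Edmonds [5].) Let $R_1,R_2$ be node sets. Suppose that each nonempty node set $Z$ is left by at least $|\{i:R_i\cap Z=\emptyset\}|$ arcs. Then there are arc-disjoint forests $F_1,F_2$ such that $F_i$ contains a directed path from every node to $R_i$.

**(F2)** (Frank [7], Jackson [12].) In an Eulerian digraph, any loopless node $s$ can be *split off*. That is, its arcs can be grouped into pairs $us,sv$ so that replacing each pair by $uv$ and deleting $s$ preserves, for all other nodes $a,b$, the maximum number $\lambda(a,b)$ of arc-disjoint directed $a$–$b$ paths.

**(F3)** (Tutte [19], Nash-Williams [14].) If every partition of the nodes into $k$ classes has at least $3(k-1)$ arcs between classes, then there are three disjoint spanning trees.

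**(F4)** (Chekuri, Vondrák, and Zenklusen [4, Theorem 1.1].) Given disjoint spanning trees $T_1,T_2$, there is a random spanning tree $T\subseteq T_1\cup T_2$ with $\Pr[F\subseteq T]\le2^{-|F|}$ for every arc set $F$.

**(F5)** (Seymour [15].) There is $\alpha=O(\log n\log\log n)$ with the following property. If a digraph has at most $n$ nodes and node lengths $\ell\ge0$ give each directed cycle length at least 1, then some set of at most $\alpha\,\ell(V)$ nodes meets all directed cycles.

A node set meeting all directed cycles is a *feedback set*. After repeated use of (F2), the arcs correspond to directed trails that partition the original arcs, and each arc is given the cost of its trail. A node $u$ of out-degree 2 with $\lambda(u,r)=2$ for a retained node $r$ never acquires a loop. This will be the case for every node that we split off.

## 2.3 Structure of half-integer solutions

Borrowing a word from [16], call a loopless digraph $D=(V,E)$ *cloven* if all in- and out-degrees equal 2 and $d(S)\ge4$ for $\emptyset\ne S\subsetneq V$. If $x\in\mathfrak P^n_2$, taking $2x_e$ copies of each arc $e$ gives a cloven digraph.

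A set $S$ is *tight* if $d(S)=4$. Its *exits* are the tails of its two leaving arcs, and they may coincide. Contracting a tight set and deleting loops keeps a digraph cloven. Tight sets have three further properties.

**(T1)** If two tight sets intersect and do not cover $V$, their union and intersection are tight. This follows from the submodularity of $d$.

**(T2)** If $S$ is tight, every cut of $D[S]$ has at least two arcs, with equality exactly when both sides are tight. Indeed, the cut with side $U$ has $(d(U)+d(S\setminus U)-4)/2$ arcs.

**(T3)** If $S$ is tight, the $2|S|-2$ arcs of $D[S]$ split into two spanning trees, each directed toward one of the exits. This is (F1) with the two exits as roots.

**Definition 1** (Move, saving)**.** Let $G$ be a connected digraph with real costs $c$. A *move* is a circulation $w$ with $-1\le w\le1$ such that the arcs with $w_e\ge0$ form a connected spanning subgraph. The *saving* $\sigma(G,c)\ge0$ is the maximum of $-c(w)$ over all moves.

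**Theorem 2** (Saving on the Euler tour)**.** *Every cloven digraph $D=(V,E)$ on $n$ nodes with costs $c\ge0$ satisfies*

$$c(E)\le O(\log^6n\,\log\log n)\,\sigma(D,c).$$

Theorem 2 implies the upper bounds in Theorem 1. Indeed, fix a spanning tree on which an optimal move is nonnegative. Integrality then gives an optimal integer move $w$. The vector $\mathbf 1+w$ is a connected spanning Eulerian multigraph, and shortcutting its Euler tour gives $\mathrm{ATSP}(c)\le c(E)-\sigma(D,c)$. Finally, $c(E)=2c\cdot x$.

# 3 Digraphs with two roots

In this section, $D$ is a cloven digraph with at most $n$ nodes and $r$ is one of them. We write $G=D-r$ and let $N$ be the set of in- and out-neighbors of $r$. The arcs of $G$ have costs $c\ge0$.

We first show that it suffices to keep a sparse set of nodes connected. These nodes can be covered by cheap directed cycles. Contracting the cycles raises the connectivity enough to apply a random spanning tree argument.

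## 3.1 Reduction to a sparse set of nodes

**Lemma 1.** *There is $\mu=O(\log^2n\log\log n)$, with $\mu\ge1$, such that $G$ has a feedback set $F$ and directed cycles $Q_u\ni u$, for $u\in F$, with every node on at most $\mu$ of these cycles.*

*Proof.* Let $F$ be a feedback set of minimum size. Start with node lengths $\ell\equiv1$ and choose the cycles one at a time.

Let $R\subseteq F$ be the set of nodes still without a cycle, and let $j=|R|\ge1$. Then $R$ is a minimum feedback set of $G-(F\setminus R)$. By (F5), this digraph has a directed cycle of length at most $\alpha\,\ell(V(G))/j$. The cycle contains some $u\in R$. Call it $Q_u$ and double the lengths of its nodes.

The final total length is at most $n\prod_{j\le n}(1+\alpha/j)\le n\,e^{\alpha(1+\ln n)}$. A node on $m$ cycles has length $2^m$, so $m=O(\alpha\log n)$. □

We say that a circulation $w$ of $G$ *links* a node set $X$ if $X$ lies in one component of $(V(G),\{e:w_e\ge0\})$.

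**Lemma 2** (Halving)**.** *Let $F$ be a feedback set of $G$ with weights $\omega\ge0$, and let $t\ge1$ be an integer. There is a set $X$ with $N\subseteq X\subseteq F\cup N$ and $\omega(X\setminus N)\le2^{1-t}\omega(F)$ that has the following property. Every integer circulation $w$ of $G$ that links $X$ and satisfies $-1\le w\le2^t$ has $c(w)\ge-2^t\sigma(G,c)$.*

*Proof.* We define sets $X_0\supseteq\dots\supseteq X_t\supseteq N$, starting with $X_0=V(G)$ and $X_1=F\cup N$. Let $D_j$ be a cloven digraph obtained from $D$ by splitting off the nodes outside $X_j\cup\{r\}$. We ensure that $W_j=X_j\setminus X_{j+1}$ induces no directed cycle in $D_j$. This holds for $j=0$.

For $j\ge1$, order $X_j$ by nonincreasing directed distance to $r$ in $D_j$, counting arcs. Each node has at most one out-neighbor before it. Color the nodes in this order with two colors, so that each differs from that out-neighbor. No directed cycle is monochromatic, as its last node in the order shows. Let $W_j$ be the heavier color class of $X_j\setminus N$. Then $X=X_t$ has the required weight.

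Now let $w$ be an integer circulation that links $X_{j+1}$, with $-1\le w\le2^{j+1}$. We construct an integer circulation $w'$ that links $X_j$, with $-1\le w'\le2^j$ and $c(w')\le c(w)/2$. Applying this $t$ times produces a move and proves the lemma.

Let $Y\supseteq X_{j+1}$ be the node set of the linking component. The vector $\mathbf 1+w\ge0$ vanishes between $Y$ and $V(G)\setminus Y$. Since $N\subseteq Y$, its restriction to $G-Y$ is a circulation. Subtract this restriction from $w$. The cost does not increase, and now $w=-1$ on every arc with an end outside $Y$.

Extend $w$ by zero on the arcs at $r$. Cut the trails represented by $D_j$ at all nodes of $Y$. This gives a digraph $D'$ on $X_j\cup Y\cup\{r\}$ with all out-degrees equal to 2. Since $w$ is constant along each new trail, it is a circulation of $D'$, and $w/2$ has outflow at least $-1$ at every node. By integrality, $D'$ has an integer circulation $w'$ with

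$$\lfloor w/2\rfloor\le w'\le\lceil w/2\rceil,\qquad w'(\delta^+(u))\ge-1\ \text{ for all }u,\qquad c(w')\le c(w)/2 .$$

It vanishes at $r$, so it gives a circulation of $G$. It is nonnegative wherever $w$ is, so it links $Y$.

Each $u\in W_j\setminus Y$ has an outgoing arc of $D'$ with $w'\ge0$. This arc does not end at $r$, because $u\notin N$. Hence it either ends in $Y$ or is an arc of $D_j[W_j]$. As $D_j[W_j]$ has no directed cycle, following such arcs leads to $Y$. Thus $w'$ links $X_j$. □

## 3.2 Comparison of potentials

**Lemma 3.** *Let $\Gamma$ be a digraph with at most $n$ nodes and costs $c$. Let $B$ be an arc set such that the contraction $\Gamma/B$ has three disjoint spanning trees. Suppose that for every spanning tree $T$ of $\Gamma/B$ there is a potential $\pi_T$ on $\Gamma$ with*

$$\sum_{e\in E(\Gamma)\setminus T}|c^{\pi_T}_e|\le\varepsilon .$$

*Then $\|c^\pi\|_1\le12K\varepsilon$ for some potential $\pi$, where $K=33\log n$.*

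*Proof.* Let $T_0,T_1,T_2$ be the three trees, and fix a spanning tree $Z\subseteq T_0\cup B$ of $\Gamma$. Draw $T,T'\subseteq T_1\cup T_2$ independently by (F4). For every arc set $F$,

$$\Pr[F\subseteq T\cup T']\le\mathbb E\,2^{-|F\setminus T|}=2^{-|F|}\sum_{F'\subseteq F}\Pr[F'\subseteq T]\le(3/4)^{|F|}.$$

Consider a cut of $\Gamma$ with $s$ arcs, of which $\xi$ lie in $T\cup T'$. Summing over its subsets gives $\mathbb E\,2^\xi\le(7/4)^s$. Hence $\Pr[\xi\ge0.9s]\le2^{-s/11}$.

Call $(T,T')$ *good* if every cut has at least a fraction $1/K$ of its arcs outside $T\cup T'$. A cut is determined by its intersection with $Z$, so at most $n^j$ cuts contain exactly $j\ge1$ arcs of $Z$. Such a cut always meets the requirement if $s\le Kj$. Otherwise it fails with probability at most $n^{-3j}$. The pair is therefore good with probability at least $1-\sum_{j\ge1}n^{-2j}\ge3/4$.

For a good pair, integrating over the level sets of $\pi_T-\pi_{T'}$ gives

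$$\|c^{\pi_T}-c^{\pi_{T'}}\|_1\le K\sum_{e\notin T\cup T'}|c^{\pi_T}_e-c^{\pi_{T'}}_e|\le2K\varepsilon ,$$

and so $\sum_{e\notin T'}|c^{\pi_T}_e|\le(2K+1)\varepsilon$.

Fix $T$ so that the pair is good with conditional probability at least $3/4$. For each arc $e$, the probability that the pair is good and $e\notin T'$ is at least $1/4$. Averaging over $T'$ gives $\|c^{\pi_T}\|_1\le4(2K+1)\varepsilon\le12K\varepsilon$. □

**Proposition 1** (Two roots)**.** *There is $L=O(\log^4n\log\log n)$, with $L\ge1$, for which the following holds. Let $\rho\ne r$ be a node such that every tight set avoiding both $r$ and $\rho$ is a singleton. Suppose that $\sigma(G,c)\le\tau$ and that each node of $N$ lies on a directed cycle of $G$ of cost at most $\tau$. Then $c(E(G))\le L\tau$.*

*Proof.* Take $F$ and the cycles $Q_u$ from Lemma 1. Let $M=2^t$ be the least power of two with $M\ge144K\mu$. Apply Lemma 2 with $\omega(u)=c(Q_u)$ to obtain $X$.

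Let $\mathcal Q$ consist of the cycles $Q_u$ for $u\in X\setminus N$, together with the at most four given cycles through $N$. Every arc lies on at most $\mu+4\le M$ members of $\mathcal Q$. Their total cost $\beta$ satisfies

$$\beta\le\frac{2\mu}{M}\,c(E(G))+4\tau .\tag{2}$$

Let $B$ be the set of their arcs, and let $Y\supseteq X$ consist of their nodes and $\rho$. Call the components of $(Y,B)$ *hubs*. Hubs are strongly connected, and each hub not containing $\rho$ has at least two nodes.

*Three spanning trees.* In $D$, add the arcs $r\rho$ and $\rho r$, and contract every hub, keeping loops. Then $\lambda(h,r)\ge3$ for every hub $h$. To see this, take a set containing $h$ but not $r$. If it contains $\rho$, it is left by at least two old arcs and a new one. Otherwise it has at least two nodes of $D$, so it is not tight.

Split off all nodes other than $r$ and the hubs. In a partition of the hubs into $k$ classes, each class has at least six arcs in its cut, and exactly six arcs meet $r$. Hence at least $3k-3$ arcs join different classes.

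Now delete $r$ and expand the hubs. We get a digraph $\Gamma$ on $Y$ that contains $B$ and whose arcs are trails partitioning $E(G)$. By (F3), $\Gamma/B$ has three disjoint spanning trees.

*Potentials.* Let $T$ be a spanning tree of $\Gamma/B$. Every integer circulation of $\Gamma$ with $-1\le w\le M$ and $w\ge0$ on $T\cup B$ gives a circulation of $G$ that links $X$. By Lemma 2, its cost is at least $-M\tau$. By (1), there is a potential $\pi$ with

$$\sum_{e\notin T\cup B}(c_e^\pi)^++M\sum_e(c_e^\pi)^-\le M\tau ,$$

where $a^\pm=\max\{\pm a,0\}$. Since $c^\pi(Q)=c(Q)$ for each $Q\in\mathcal Q$,

$$\sum_{e\in B}(c_e^\pi)^+\le\beta+\sum_{Q\in\mathcal Q}\sum_{e\in Q}(c^\pi_e)^-\le\beta+M\tau .$$

Thus Lemma 3 applies with $\varepsilon=\beta+2M\tau$. Let $\pi^*$ be the potential that it provides.

*Total cost.* Each cut of $\Gamma/B$ has at least three arcs, and the numbers of arcs in its two directions differ by at most two. So $\Gamma/B$ is strongly connected, and hence so is $\Gamma$. Pair the tails of the two arcs of $D$ entering $r$ with the heads of the two arcs leaving $r$, and join each pair by a directed path in $\Gamma$. Adding these paths to $\mathbf 1$ gives a circulation $g$ with $1\le g\le3$. By (2),

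$$c(E(G))\le c(g)=c^{\pi^*}(g)\le36K(\beta+2M\tau)\le\tfrac12c(E(G))+36K(2M+4)\tau .$$

The claim follows with $L=72K(2M+4)=O(K^2\mu)$. □

# 4 Recursion over tight sets

In this section, $D$ and $c$ are as in Theorem 2. For a tight set $S$, write $\sigma(S)=\sigma(D[S],c)$. Moves extend by zero, so $\sigma(S)$ is monotone in $S$. For the same reason, pairwise disjoint tight sets satisfy

$$\sum_i\sigma(S_i)\le\sigma(D,c).\tag{3}$$

## 4.1 Routers and spread

To pass flow through a tight set, we use one spanning tree for the flow and keep another for connectivity. The spread measures how much the cost depends on this choice.

**Definition 2** (Router, spread)**.** A *router* of a tight set $S$ is a spanning tree $H$ of $D[S]$ whose complement in $D[S]$ is also a spanning tree. Let $p_H(u,v)$ be the signed cost of the $u$–$v$ path in $H$, and put

$$\Delta_S(u,v)=\max_Hp_H(u,v)-\min_Hp_H(u,v).$$

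The *spread* of $S$ is $\Delta(S)=\Delta_S(b,b')$, where $b,b'$ are its exits.

Routers exist by (T3). The function $\Delta_S$ is symmetric and satisfies the triangle inequality.

Suppose that $S$ is partitioned into tight sets $S_i$ with routers $\theta=(H_i)$, and let $G$ be obtained from $D[S]$ by contracting these sets. The union of the $H_i$ with any router of $G$ is a router of $S$.

Each circulation $w$ of $G$ has a unique *lift*: a circulation of $D[S]$ that extends $w$ using only arcs of the $H_i$. The lift costs $c^\theta(w)$, where $c^\theta$ is a reduced cost vanishing on all $H_i$. If $|w|\le1$, the lift is bounded by 2 in absolute value, because at most four arcs of $G$ meet each $S_i$. Half the lift of a move is therefore a move, and

$$\sigma(G,c^\theta)\le2\sigma(S).\tag{4}$$

The next three lemmas are proved in Appendix A.

**Lemma 4** (Merging two tight sets)**.** *Let a tight set $A$ be the disjoint union of tight sets $A_1,A_2$, joined by the arcs $e,e'$. Then*

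$$\Delta(A_1)+\Delta(A_2)\le\Delta(A)+2\sigma(A).$$

*For all routers $H_1,H_2$ of $A_1,A_2$, the cycle $C$ in $H_1\cup H_2\cup\{e,e'\}$ satisfies $|c(C)|\le\Delta(A)+\sigma(A)$.*

**Lemma 5** (Cycles at the boundary)**.** *Let $A$ be a tight set of a cloven digraph $D$, with $|A|\ge2$ and $D[A]$ strongly connected. Let $b\in A$ be an end of an arc entering or leaving $A$. Then $b$ lies on a directed cycle $Q$ of $D[A]$ such that $D[A]-E(Q)$ either is connected, or has two components joined by exactly two arcs of $D[A]$.*

**Lemma 6** (Center)**.** *Every tight set $S$ has a node that lies in all tight subsets of $S$ with more than $|S|/2$ nodes.*

## 4.2 One level of the recursion

Let $S$ be tight with $|S|\ge2$, and let $\rho$ be the node given by Lemma 6. The *children* of $S$ are $\{\rho\}$ and the maximal tight subsets of $S\setminus\{\rho\}$. By (T1), they partition $S$, and each has at most $|S|/2$ nodes. Let $E_S$ be the set of arcs between different children.

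**Proposition 2** (Additive growth of the spread)**.** *Let $S_1,\dots,S_m$ be the children of $S$.*

*i. We have $\sum_i\Delta(S_i)\le\Delta(S)+O(L)\,\sigma(S)$.*

*ii. Any routers of the children extend to a router $H$ of $S$ such that every reduced cost $\bar c$ vanishing on $H$ satisfies $\bar c(E_S)\le8\Delta(S)+O(L)\,\sigma(S)$.*

*Proof.* Let $G$ be obtained from $D[S]$ by contracting the children. We identify a set of nodes of $G$ with the corresponding subset of $S$. Any such set that is tight and avoids $\rho$ is a single node of $G$.

*Step 1: peeling.* Start with $A=V(G)$. Suppose that $G[A]$ has a two-arc cut of one of the following types:

- (a) deleting its two arcs disconnects $G$;
- (b) its two arcs have the same direction.

By (T2), the side avoiding $\rho$ is a single node. Remove this node from $A$, which remains tight, and repeat as long as possible.

A cut of type (a) is also a two-arc cut of $G$, so it isolates a node of degree 2 in $G$. There are at most two such nodes, and hence at most two steps of type (a).

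A step of type (b) removes a source or a sink of $G[A]$. After a source is removed, its two outgoing arcs are the arcs entering $A$, and removing sinks does not change these arcs. A second source would thus form, with the first, a tight pair avoiding $\rho$, which is impossible. The same argument applies to sinks. So at most two steps of type (b) occur in a row, and there are at most eight steps in all.

Let $S'$ be the final set, and let $G'=G[S']$. By Lemma 4,

$$\Delta(S')+\sum_{S_i\not\subseteq S'}\Delta(S_i)\le\Delta(S)+16\sigma(S),\tag{5}$$

and every intermediate set $A$ has $\Delta(A)\le\Delta(S)+16\sigma(S)$.

*Step 2: circulations of $G'$ are cheap.* Put $\Phi=(4L+2)\sigma(S)$. We show that for every choice $\theta$ of routers of the children,

$$|c^\theta(w)|\le\Phi\quad\text{for all circulations }w\text{ of }G'\text{ with }|w|\le1.\tag{6}$$

Both (6) and inequality (7) below are trivial if $S'=\{\rho\}$. We therefore assume in Steps 2 and 3 that $G'$ has at least two nodes.

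A cut of $G'$ with all arcs in one direction has at most two arcs, because $D$ is Eulerian and only two arcs enter $S'$. By (T2) it would be of type (b). So $G'$ is strongly connected.

Consider a cycle $Q$ given by Lemma 5 for $G'$. No cut of type (a) is left, so $G-E(Q)$ is connected. Hence $-Q$ is a move of $G$, and $c^\theta(Q)\le2\sigma(S)$ by (4).

Every circulation of $G'$ with $0\le w\le1$ is a move. By (1) and (4), some reduced cost of $c^\theta$ on $G'$ has the form $c'-c''$, with $c',c''\ge0$ and $\|c''\|_1\le2\sigma(S)$. It follows that $\sigma(G',c')\le4\sigma(S)$, and that $c'(Q)\le4\sigma(S)$ for the cycles above.

Contract $V\setminus S'$ to a root and apply Proposition 1 with $\tau=4\sigma(S)$. This gives $\|c'\|_1\le4L\sigma(S)$, which proves (6).

*Step 3: spreads inside $S'$.* We show that

$$\sum_{S_i\subseteq S'}\Delta(S_i)\le\Delta(S')+16\Phi .\tag{7}$$

First, $G'-s$ is connected for every node $s\ne\rho$. Otherwise, by (T2), the component containing $\rho$ would be joined to $s$ by exactly two arcs. Its complement in $G'$ would then be a tight set of at least two nodes avoiding $\rho$. Consequently, any two arcs of $G'$ at $s$ lie on a common cycle.

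For $S_i\subseteq S'$, let $o_i$ be the maximum of $\Delta_{S_i}(u,v)$ over nodes $u,v\in S_i$ that are ends of arcs of $G'$. If $o_i>0$, then $S_i\ne\{\rho\}$, and we fix a pair of arcs attaining the maximum.

Take a uniformly random element of the binary cycle space of $G'$. Its trace on the arcs at $S_i$ is uniform on a space of at most eight even sets, and this space contains the fixed pair. Hence some element has exactly the fixed pair as its trace for a set $I$ of children with $\sum_{i\in I}o_i\ge\frac18\sum_io_i$.

Split this element into cycles and give each a direction, obtaining a circulation $w$ with $|w|\le1$. The lift of $w$ crosses each $S_i$, $i\in I$, along a single router path. Choose $\theta$ to maximize and $\theta'$ to minimize the costs of these paths, with $\theta=\theta'$ outside $I$. Then $\sum_{i\in I}o_i=c^\theta(w)-c^{\theta'}(w)\le2\Phi$, and so $\sum_io_i\le16\Phi$.

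Since $G'$ is strongly connected, the exits $b_1,b_2$ of $S'$ lie in different children, say $S_1$ and $S_2$. Every other child in $S'$ has $\Delta(S_i)\le o_i$.

Fix a router of $G'$. Its path from $S_1$ to $S_2$ has ends $u_1\in S_1$ and $u_2\in S_2$. Varying only the routers of $S_1$ and $S_2$ shows that

$$\Delta(S')\ge\Delta_{S_1}(b_1,u_1)+\Delta_{S_2}(u_2,b_2)\ge\Delta(S_1)-o_1+\Delta(S_2)-o_2 .$$

The last step is the triangle inequality: for $i=1,2$, the second exit of $S_i$ is an end of an arc of $G'$. This proves (7). Together with (5), it proves (i).

*Step 4: the router.* To the given routers $\theta$, add a router of $G'$ and one arc from each cut used in Step 1. The result is a router $H$ of $S$. Let $\bar c$ vanish on $H$.

For each cut of Step 1, the reduced cost of its other arc is $\pm c(C)$, with $C$ as in Lemma 4. It is therefore at most $\Delta(S)+17\sigma(S)$.

Let $g$ be the circulation of $G'$ that equals 1 outside the router of $G'$. The vector $\mathbf 1$ has total excess at most 2 in $G'$, so $|g|\le3$. By (6), $\bar c(E(G'))=c^\theta(g)\le3\Phi$. Altogether,

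$$\bar c(E_S)\le8\Delta(S)+136\sigma(S)+3\Phi .\qquad\square$$

## 4.3 Proof of Theorem 2

Write $\sigma=\sigma(D,c)$. Fix a node $r$ and let $S_0=V\setminus\{r\}$. For any router of $S_0$, the path between the exits and the two arcs entering $r$ form a cycle that is a move in both directions. Hence $\Delta(S_0)\le2\sigma$.

Starting from $S_0$, replace each set by its children until only singletons remain. Nonsingleton sets occur on at most $\log n$ levels, and the sets on one level are disjoint. Let $\Delta_j$ be the total spread on level $j$. By (3) and Proposition 2(i),

$$\Delta_{j+1}\le\Delta_j+O(L)\,\sigma ,$$

so $\Delta_j\le O(L\log n)\,\sigma$ for all $j$.

Build a router $H$ of $S_0$ from the bottom up with Proposition 2(ii), and let $\bar c$ be a reduced cost vanishing on $H$. The sets $E_S$ partition the arcs of $D[S_0]$. Therefore

$$\bar c(E(D[S_0]))\le\sum_j\big(8\Delta_j+O(L)\,\sigma\big)\le O(L\log^2n)\,\sigma .$$

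An arc leaving $r$ and an arc entering $r$ close a cycle with a path of $H$. Traversed against these two arcs, the cycle is a move. Hence the four arcs at $r$ have total reduced cost at most $2\sigma$. Since $\mathbf 1$ is a circulation of $D$,

$$c(E)=\bar c(E)\le O(L\log^2n)\,\sigma=O(\log^6n\,\log\log n)\,\sigma .\qquad\square$$

# 5 Lower bound

We use the recursive digraphs of [2, 3, 6] (see also [13, §5]), with weights placed on tight sets. The following statement completes the proof of Theorem 1.

**Proposition 3.** *If $k\ge3$ is an integer and $n\ge k^k$, then $\mathrm{Gap}^{\mathrm h}_n\ge2-9/k$.*

*Proof.* A *block* has two entering and two leaving arcs. There are two ways to group them into two pairs, each with one entering and one leaving arc. The pairs of one grouping are the *ends* of the block, and those of the other are its *flanks*.

A block of level 0 is a single node. A block of level $j+1$ is a row of $k$ blocks of level $j$, in which consecutive blocks share a flank, called a *joint*. The two outer flanks are the ends of the new block. At level $k$, we close the row into a ring with $k$ joints. To reach exactly $n$ nodes, we replace one level-0 block by a directed path of doubled arcs.

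The resulting digraph $D$ arises from a bidirected $k$-cycle by repeatedly replacing a node with two nodes joined by two arcs, each keeping two of the old arcs. This operation creates no cut with fewer than four arcs, since moving the two new nodes to the same side never enlarges a cut. So $D$ is cloven and defines a point $x\in\mathfrak P_2^n$.

Let $z$ be a circulation of $D$. For a pair $p$, let $m(p)$ be the mean of $z$ on its two arcs. The absolute difference of the two values is the same on all ends and joints of a block $S$; call it $f(S)$. If $S$ has flanks $p,p'$, flow conservation gives

$$z(\delta^-(S))=m(p)+m(p'),\qquad f(S)=|m(p)-m(p')|.\tag{8}$$

*Extremality.* Suppose that $x\pm z\in\mathfrak P^n$. Then $z$ is a circulation supported on the arcs with $x_e=1/2$. The run of sub-blocks between any two distinct joints or ends $p,p'$ of a block is tight, so $m(p)+m(p')=0$. Each block of positive level has at least three such pairs, so $m$ vanishes on all of them. By (8), $f=0$ for every level-1 block. Thus $z$ vanishes on the joints and ends of these blocks, and $z=0$.

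*Costs.* Give each block of level $j<k$ the weight $k^{j-k}$, so that each level has total weight 1. The length of an arc is the total weight of the blocks that it enters. Let $c$ be the shortest-path metric of $D$. Then $c_{uv}$ is at least the weight of the blocks containing $v$ but not $u$. So every point of $\mathfrak P^n$ costs at least $k$, and $x$ costs exactly $k$.

*Tours.* A tour expands into an integer circulation $z\ge0$ of $D$ with the same cost and with connected spanning support. Let $q(S)=\min\{f(S),1\}$. A joint $p$ of $S$ on which $z$ is not identically zero has $2m(p)\ge2-q(S)$. If both flanks of a sub-block $S'$ are such joints, (8) gives

$$z(\delta^-(S'))\ge2-q(S)+q(S').$$

By connectivity, $z$ vanishes on at most one joint of $S$. So this inequality holds for all but at most four sub-blocks. For those it fails by at most 2, since $z(\delta^-(S'))\ge1$.

Let $q_j$ be the mean of $q$ on level $j$. The tour costs at least

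$$\sum_{j=0}^{k-1}\Big(2-q_{j+1}+q_j-\frac8k\Big)\ge2k-9 .\qquad\square$$

# 6 Conclusions and future work

We have shown that $2-\mathrm{Gap}^{\mathrm h}_n=(\log n)^{-\Theta(1)}$. Up to $\log\log n$ factors, the exponent lies between 1 and 6, and we leave its value open. Our argument is existential, and it would be useful to have a polynomial-time algorithm with the same guarantee. The result also has a consequence for the search for hard instances: a family that approaches gap 2 at a polynomial rate must use vertices that are not half-integer.

# Appendix A Omitted Proofs

*Proof of Lemma 4.* A traversal of $C$ that uses $e$ or $e'$ forward is a move of $D[A]$. Indeed, that arc and the complements of $H_1,H_2$ connect $A$.

Suppose first that both arcs go from $A_1$ to $A_2$; the reverse case is symmetric. Both traversals are moves, so $|c(C)|\le\sigma(A)$. The cycle contains the $H_1$-path between the exits of $A_1$, so varying $H_1$ gives $\Delta(A_1)\le2\sigma(A)$. The sets $A_2$ and $A$ have the same exits, and routers of $A_2$ extend to routers of $A$. Hence $\Delta(A_2)\le\Delta(A)$.

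Suppose now that $e$ goes from $A_1$ to $A_2$ and $e'$ goes back. Direct $C$ along these arcs, so that $c(C)\ge-\sigma(A)$. Each $A_i$ contains one exit $b_i$ of $A$.

Let $p(H_1,H_2)$ and $p'(H_1,H_2)$ be the costs of the $b_1$–$b_2$ paths in the routers $H_1\cup H_2\cup\{e\}$ and $H_1\cup H_2\cup\{e'\}$. Their difference is $c(C)$, so $|c(C)|\le\Delta(A)$.

The first path crosses $A_1$ from one exit of $A_1$ to the other, and the second does the same in $A_2$. We can therefore choose routers with

$$p(H_1,H_2)-p(H_1',H_2)=\Delta(A_1),\qquad p'(H_1',H_2)-p'(H_1',H_2')=\Delta(A_2).$$

Add these two equations to $p(H_1',H_2)-p'(H_1',H_2)\ge-\sigma(A)$. This gives

$$\Delta(A)\ge p(H_1,H_2)-p'(H_1',H_2')\ge\Delta(A_1)+\Delta(A_2)-\sigma(A).\qquad\square$$

*Proof of Lemma 5.* After reversing all arcs if necessary, $b$ is an exit of $A$. By strong connectivity, $b$ has exactly one outgoing arc $bv$ in $D[A]$, and the other exit $b'$ differs from $b$.

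Let $W$ be the set of nodes with a directed path to $b'$ in $D[A]-b$, and let $U=A\setminus W$. Then $v\in W$, and only the two outgoing arcs of $b$ leave $U$. So $U$ is tight. By (T3), $D[U]$ splits into two spanning trees directed toward $b$.

Let $R\subseteq W$ be the set of tails of arcs from $W$ to $U$. We apply (F1) in $D[W]$ to $R$ and $\{b'\}$. Its condition holds for each nonempty $Z\subseteq W$:

- If $Z$ avoids $R$, all arcs of $D$ leaving $Z$ stay in $W$, except for one when $b'\in Z$.
- If $Z$ avoids $b'$, some arc of $D[W]$ leaves it, by the definition of $W$.

We obtain a forest directed toward $R$ and a disjoint spanning tree of $W$.

Let $Q$ start with $bv$, follow the forest to $R$, enter $U$, and return to $b$ along one of the two trees of $U$. Both $D[U]$ and $D[W]$ stay connected when the arcs of $Q$ are deleted. There are two or three arcs between $U$ and $W$, and $Q$ uses exactly two of them. □

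*Proof of Lemma 6.* We first show that any three pairwise intersecting tight sets $A,B,C\subseteq S$ have a common node. Otherwise $A\cap B$, $B\cap C$, and $C\cap A$ are disjoint tight sets. The union of any two of them is tight by (T1); for example, $(A\cap B)\cup(A\cap C)=A\cap(B\cup C)$. By (T2), any two are joined by two arcs. Then no arc leaves the union of all three, a contradiction.

Thus, in a pairwise intersecting family of tight subsets of $S$, replacing two members by their intersection gives another such family. Repeating this shows that the whole family has a common node. The tight subsets with more than $|S|/2$ nodes form such a family. □
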